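# From Tensor Trains to Canonical Polyadic Decomposition: Rank Estimation Is Provably Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A higher-order tensor can be compressed into a tensor train (TT), and in favourable cases its Canonical Polyadic decomposition (CPD) can then be recovered from the small cores. We show that in general the cores do not even allow the CP rank to be estimated accurately in polynomial time. Our tensors have order $N$ and size $2\times\cdots\times2$, with 0/1 cores and TT ranks bounded by an absolute constant. Over every field and for every $\delta>0$, estimating their CP rank within a factor $1+N^{-\delta}$ is NEXP-hard. No deterministic polynomial-time algorithm achieves even the factor $1+1/\mathrm{polylog}\,N$, and exact computation requires time $2^{\Omega(N)}$. These lower bounds rest on no unproved hypothesis. For trains built from one repeated core, it is undecidable whether the odd–even unfolding gives the CP rank at every order.

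## I. Introduction

Tensors of high order have too many entries to be stored, and are handled through compressed formats. The CPD writes a tensor as a sum of rank-1 terms [1], and the least number of terms is its CP rank. The TT format [2] writes it as a chain of order-3 cores, on which entries, norms and minimal TT ranks are computed by elementary linear algebra.

Phan, Cichocki, Oseledets, Ahmadi Asl, Calvi and Mandic [3] proposed to reach the first format through the second. They recover the factor matrices when the CP rank equals the TT ranks, and they put the method forward as a tool for rank estimation. For a general train they give a structured CPD whose length is the product of the TT ranks, and observe that this length is usually not minimal [3, Lemma 2 and Remark 2]. A more recent conversion is due to Tichavský [4]. This leaves a basic question: how well can the true CP rank be found from the cores? The same number measures the cost of replacing a recurrent network by a shallow one [5], and its logarithm is the Schmidt measure of a matrix product state [6].

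Known hardness results concern explicit tensors with three large modes. Their rank is NP-hard to compute [7], [8], and is equivalent to solving polynomial equations over the ground field [9], [10]. It is also NP-hard to approximate within a constant slightly above one [11], [12]. These results do not cover trains with cores of bounded size, and over $\mathbb R$ or $\mathbb C$ they exclude fast algorithms only conditionally. General theorems on succinct inputs [13], [14] do not settle the question either. They lead to three exponentially long modes, whereas here each term must factor over all $N$ binary modes.

This paper answers the question for cores of bounded size. For a constant $D$, call a TT *elementary* if all its modes have size 2, its TT ranks are at most $D$, and all core entries are 0 or 1. Such a train is described by $O(N)$ bits.

**Theorem 1 (Intractability of rank estimation).** *There are absolute constants $D,c_1,c_2>0$ such that the following hold over every field, for elementary trains $\mathcal X$ of order $N$ and integers $K$.*

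*(a) For every $\delta>0$, it is NEXP-hard to distinguish $\operatorname{rank}\mathcal X=K$ from $\operatorname{rank}\mathcal X>(1+N^{-\delta})K$.*

*(b) No deterministic polynomial-time algorithm always returns a number between $\operatorname{rank}\mathcal X$ and $(1+(\log_2N)^{-c_1})\operatorname{rank}\mathcal X$.*

*(c) No algorithm, even a nondeterministic one, decides whether $\operatorname{rank}\mathcal X\le K$ in time $O(2^{c_2N})$.*

Here NEXP is nondeterministic exponential time, which is known to be strictly larger than NP [15]. The contributions behind and beyond this theorem are as follows:

- A Boolean formula is turned into a binary tensor. The excess of its CP rank over one unfolding rank measures how many clauses must be violated (Theorem 2).
- Any nearly minimal CPD of this tensor can be replaced by a slightly longer one whose terms all have bounded support. This controls cancellation over arbitrary fields.
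- Hard formulas of exponential size are encoded with constant TT ranks.
- For trains with a repeated core, exactness of the unfolding bound used in [5] is shown to be undecidable (Theorem 3).

Several ingredients are borrowed. Drawing a formula inside a hypercube goes back to Masek's work on covers by subcubes [16], where no cancellation occurs. The gap comes from the theorem of Babai, Fortnow and Lund [17]. We combine it with routing, as in [18], and with the sortedness test of [19].

> **Algorithm 1: The reduction**
>
> **Input:** an instance of a problem in NEXP.
> **Output:** an elementary train $\mathcal X$ and an integer $K$.
>
> **Stage 1.** Build a local test on a hypercube (Lemma 7).
> **Stage 2.** Describe the test by a formula $\varphi$ that finite automata can read (Lemma 8).
> **Stage 3.** Output the cores of $\mathcal X_\varphi$ and its unfolding rank $K$ (Lemma 6).

## II. Preliminaries

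We work over an arbitrary field $\mathbb F$ and write $[m]=\{1,\dots,m\}$.

**Definition 1 (Tensor train).** A TT with cores $\mathcal G_t$ of size $R_{t-1}\times2\times R_t$, where $R_0=R_N=1$, is the tensor
$$\mathcal X(i_1,\dots,i_N)=\mathcal G_1(:,i_1,:)\cdots\mathcal G_N(:,i_N,:).$$
The numbers $R_t$ are its TT ranks. Its CP rank is denoted by $\operatorname{rank}\mathcal X$.

**Definition 2 (Points and rank-1 vectors).** Let $\Omega$ be a set of $n$ binary modes. A *point* is a subset $a\subseteq\Omega$, identified with its indicator $(a_i)$. Symmetric difference is denoted by $\oplus$, and points $a,b$ are *adjacent* if $|a\oplus b|=1$. A nonzero vector $\mathbf u$ indexed by points is *rank-1* if $\mathbf u(a)=\prod_{i\in\Omega}u_i(a_i)$. Its *free modes* are
$$\mathrm{Fr}(\mathbf u)=\{i:u_i(0)u_i(1)\ne0\}.$$

If $\mathbf u(a)\ne0$, the support of $\mathbf u$ is the subcube $\{a\oplus J:J\subseteq\mathrm{Fr}(\mathbf u)\}$. The indicator of a subcube is rank-1. So is every nonzero vector supported on one point or on two adjacent points. The unit vector at $a$ is $\mathbf e_a$.

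**Definition 3 (Formula).** Fix a finite alphabet $\Sigma$ and an integer $d\ge2$. A *formula* $\varphi$ is a conjunction of clauses, with clauses and variables named by words in $\Sigma^\ell$, $\ell\ge1$. It is specified by its *occurrences* $(p,i,q,j,\pm)$. Such a tuple says that variable $q$ occurs in clause $p$ with the given sign, using *port* $i\in[d]$ of $p$ and port $j\in[d]$ of $q$.

Each port is used at most once. Each clause has at least two occurrences, and a literal may be repeated. The least number of clauses violated by an assignment is $\mathrm{unsat}(\varphi)$.

## III. Encoding a Formula in the CP Rank

### A. Tensor representation of a formula

Take the set of modes
$$\Omega=(\{1,2\}\times[\ell]\times\Sigma)\ \cup\ \{\alpha_i,\beta_i:i\in[d]\}\ \cup\ \{\gamma_z:z\subseteq[d]\},$$
and put $n=|\Omega|$. Clause $p$ and variable $q$ are placed at the points
$$P(p)=\{(1,t,p_t):t\in[\ell]\},\qquad Q(q)=\{(2,t,q_t):t\in[\ell]\}.$$

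A *face* of a clause is a proper subset of its used ports. A face of a variable is a set of used ports whose occurrences all have the same sign. Faces are closed under subsets, and every single used port is a face. For a face $z$ put
$$x[z]=\begin{cases}x\cup\{\alpha_i:i\in z\},&x=P(p),\\ x\cup\{\beta_j:j\in z\},&x=Q(q).\end{cases}$$
The points $x[z]$ form the *cluster* of $x$. Those with $|z|\ge2$ are called *fillers*.

Each occurrence $(p,i,q,j,\pm)$ has a *wire* $y_0,\dots,y_{2\ell+4}$ from $P(p)$ to $Q(q)$. It changes one element at a time, as follows:

1. Insert $\alpha_i$, then $\beta_j$.
2. Insert the elements of $Q(q)$ in order of position.
3. Delete the elements of $P(p)$ in order of position.
4. Delete $\alpha_i$, then $\beta_j$.

The points $y_2,\dots,y_{2\ell+2}$ are *inner*, and the other four lie in the two clusters. We call $y_t$ a *node* for even $t$ and a *link* for odd $t$. The *ends* of a link $y_t$ are $y_{t\pm1}$. Ports are identified with their links. The faces of an inner node are the sets containing at most one of its two links.

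Let $A$ be the set of all nodes, links and fillers, and let $K=|A|$. Put $\bar a=a$ for nodes and links, and $\bar a=x\cup\{\gamma_z\}$ for a filler $a=x[z]$. Let $B=\{\bar a:a\in A\}$.

We define $\mathcal X_\varphi$ as the tensor of order $2n$ whose unfolding, with one copy of $\Omega$ for rows and one for columns, is
$$\mathbf M=\sum_{a\in A}\mathbf e_a\mathbf e_{\bar a}^T+\sum_{\text{links }g}\ \sum_{x\text{ an end of }g}\mathbf e_g\mathbf e_x^T. \tag{1}$$
This 0/1 matrix is supported on $A\times B$. That block is unitriangular when the nodes are listed first. Hence $\mathbf M$ has rank $K$, column space $\mathbb F^A$ and row space $\mathbb F^B$.

**Lemma 1 (Subcubes of $A$ and $B$).** *Let $\Delta=d+2^d$.*

*(i) Within each of $A$ and $B$, every point has at most $\Delta$ neighbours.*

*(ii) A subcube contained in $A$ has at most one node. If it contains a node $x$, the links of $x$ that it contains form a face.*

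*(iii) A subcube contained in $B$ has at most two points.*

*Proof.* Points in different clusters are at distance at least two. An inner point contains exactly one $\alpha_i$ and one $\beta_j$, whereas no cluster point contains both kinds. An inner point also contains all of $P(p)$ or all of $Q(q)$.

Each of $(p,i)$ and $(q,j)$ determines the occurrence. Thus inner points $a\subseteq b$ belong to the same wire. They are adjacent only if consecutive, because the steps between $y_2$ and $y_{2\ell+2}$ change distinct elements. An inner point adjacent to a clause cluster is obtained by inserting some $\beta_j$, so the pair is $y_1,y_2$. The variable end is symmetric. Therefore adjacent points of $A$ lie in one cluster or are consecutive on one wire.

A cycle through an inner point must contain $y_1,\dots,y_{2\ell+3}$, so it is not a 4-cycle. Consequently, a subcube of $A$ of dimension at least two lies in one cluster, which has one node $x$. If the subcube contains $x$ and a set $z$ of its links, it contains the union of these points. This union belongs to the cluster, so $z$ is a face. For dimension at most one, (ii) holds because no two nodes are adjacent and single links are faces.

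In $B$, the point $x\cup\{\gamma_z\}$ is adjacent only to $x$. The other points of $B$ induce the union of the wires, which has no 4-cycle. This proves (iii), and the description of the adjacencies gives (i). ∎

### B. From an assignment to a CPD

**Lemma 2.** $\operatorname{rank}\mathcal X_\varphi\le K+\mathrm{unsat}(\varphi)$.

*Proof.* Fix an optimal assignment. Select one occurrence in each clause, choosing a true one whenever possible. Every node now *takes* a face:

- A variable takes its true occurrences.
- A clause takes its unselected occurrences.
- An inner node takes its link towards the clause if its wire is selected, and its link towards the variable otherwise.

Every link is taken by at least one end, except for the last link on the selected wire of each violated clause.

For each node $x$, subtract $\mathbf u_x\mathbf e_x^T$ from $\mathbf M$, where $\mathbf u_x$ is the indicator of the subcube spanned by $x$ and the links it takes. The rows of the nodes become zero. The row of a filler $x[z]$ is supported on the adjacent pair $x,\ x\cup\{\gamma_z\}$. The row of a link is supported on the link itself and on those ends that did not take it.

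So each remaining row is one rank-1 term, except that an untaken link requires two. The total is $K+\mathrm{unsat}(\varphi)$. ∎

### C. Confining the terms of a nearly minimal CPD

A CPD of $\mathcal X_\varphi$ is an expression $\mathbf M=\sum_r\mathbf u_r\mathbf w_r^T$ with rank-1 vectors $\mathbf u_r,\mathbf w_r$. We call it *confined* if every $\mathbf u_r$ is supported in $A$ and every $\mathbf w_r$ in $B$.

A CPD with $K$ terms is automatically confined. A longer one may contain dense terms that cancel, and the next lemma limits their number.

**Lemma 3 (Control from outside a sparse set).** *Let $S$ be a set of points, each with at most $\Delta$ neighbours in $S$. Let $\mathbf U$ be a matrix whose columns $\mathbf u_r$ are rank-1, none of them supported in $S$. If the rows indexed outside $S$ have rank at most $s$, then*
$$\operatorname{rank}\mathbf U\le(T+1)s,$$
*where $T=O_\Delta(n^{\Delta+1})$ depends only on $n$ and $\Delta$.*

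*Proof.* For $a\in S$, let $\mathcal J(a)$ be the family of inclusion-minimal sets $J$ with $a\oplus J\notin S$. Let $I(a)$ be the set of modes leading from $a$ to a neighbour in $S$.

The singletons in $\mathcal J(a)$ are the modes outside $I(a)$, and all other members are subsets of $I(a)$. Thus there are at most $(n+1)^\Delta2^{2^\Delta}$ possible families. Each has at most $n+2^\Delta$ members, of size at most $\Delta$. The number of triples
$$(\mathcal J(a),\,J,\,a\cap J),\qquad a\in S,\ J\in\mathcal J(a),$$
is therefore bounded by some $T=O_\Delta(n^{\Delta+1})$.

Fix an ordering of the subsets of $\Omega$, and attach a diagonal matrix $\mathbf D$ to each triple. Its $r$-th entry is
$$\prod_{i\in J}\frac{u_{r,i}(a_i)}{u_{r,i}(1-a_i)}$$
if $J$ is the first member of $\mathcal J(a)$ contained in $\mathrm{Fr}(\mathbf u_r)$, and zero otherwise. We claim that
$$\mathbf U(a,:)=\sum_{J\in\mathcal J(a)}\mathbf U(a\oplus J,:)\,\mathbf D_{\mathcal J(a),J,a\cap J}. \tag{2}$$

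Consider column $r$. If some member of $\mathcal J(a)$ lies in $\mathrm{Fr}(\mathbf u_r)$, only the first such member contributes, and it contributes $\mathbf u_r(a)$. If none does, the right side vanishes. So does the left side, since $\mathbf u_r(a)\neq0$ would put the whole support of $\mathbf u_r$ inside $S$.

Let $V$ be the span of the outside rows. By (2), every row lies in the sum of $V$ and at most $T$ spaces $V\mathbf D$. ∎

**Lemma 4 (Confinement).** *If $\mathcal X_\varphi$ has a CPD with $K+s$ terms, it has a confined CPD with at most $K+O_d(n^{\Delta+1})\,s$ terms.*

*Proof.* Write $\mathbf M=\mathbf U\mathbf W^T$. The column space of $\mathbf U$ contains $\mathbb F^A$. Hence $\mathbf U$ has nullity at most $s$, and its rows outside $A$ have rank $\operatorname{rank}\mathbf U-K\le s$.

By Lemma 3, the columns not supported in $A$ span a space of dimension at most $(T+1)s$. By the nullity bound, there are at most $(T+2)s$ of them. The same holds for $\mathbf W$ and $B$.

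Discard all these terms. Discard at most $2s$ more, so that the remaining $\mathbf u_r$ are linearly independent and so are the remaining $\mathbf w_r$. The discarded terms sum to a matrix $\mathbf M'$ of rank at most $h=(2T+6)s$. It equals $\mathbf M$ minus the kept terms, so it is supported on $A\times B$.

By Lemma 1(i), all subcubes of $A$ through a point $a$ lie in one set of at most $2^\Delta$ points. By independence, at most $2^\Delta$ kept vectors $\mathbf u_r$ are nonzero at $a$. Each kept $\mathbf w_r$ has at most $2^\Delta$ nonzero entries, and each row or column of $\mathbf M$ has at most $\Delta$. Thus every row of $\mathbf M'$ has at most $\kappa=4^\Delta+\Delta$ nonzero entries. The same argument applies to columns.

At most $h$ columns of $\mathbf M'$ span all the others, so $\mathbf M'$ has at most $\kappa h$ nonzero rows and at most $\kappa^2h$ nonzero entries. Replace the discarded terms by one confined term for each of these entries. ∎

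### D. From a CPD to an assignment

**Lemma 5.** *If $\mathcal X_\varphi$ has a confined CPD with $K+t$ terms, then $\mathrm{unsat}(\varphi)\le2dt$.*

*Proof.* By Lemma 1(iii), each $\mathbf w_r$ is supported on one or two points. Form a multigraph on $B$ whose edges are the two-point supports. Choose a spanning tree in each connected component $C$. Let $\sigma_C$ count the terms with $\mathbf w_r$ supported in $C$ that are not tree edges. Counting all terms gives
$$\sum_C(\sigma_C-1)=t. \tag{3}$$

By propagation along the tree, there is a vector $\mathbf f_C$ with support exactly $C$ such that $\mathbf w_r^T\mathbf f_C=0$ for all tree edges. Then $\mathbf M\mathbf f_C$ is a combination of $\sigma_C$ vectors $\mathbf u_r$. It is nonzero because $\mathbf M$ is injective on $\mathbb F^B$, so $\sigma_C\ge1$.

By (1), $(\mathbf M\mathbf f_C)(x)=\mathbf f_C(x)\ne0$ for every node $x\in C$. Each $\mathbf u_r$ is nonzero on at most one node, by Lemma 1(ii). Hence $C$ contains at most $\sigma_C$ nodes. Call a node *tight* if its component has $\sigma_C=1$. By (3), at most $2t$ nodes are not tight.

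For a tight node $x\in C$, let $z_x$ be the set of its links that lie outside $C$. If $g\in z_x$ has other end $x'$, then $x'\notin C$, and
$$(\mathbf M\mathbf f_C)(g)=\mathbf f_C(g)+\mathbf f_C(x)+\mathbf f_C(x')=\mathbf f_C(x)\ne0.$$
Since $\mathbf M\mathbf f_C$ is a multiple of a single $\mathbf u_r$, Lemma 1(ii) shows that $z_x$ is a face. Moreover, if both ends $x,x'$ of a link are tight, they lie in different components. The link then belongs to $z_x\cup z_{x'}$.

Assign each tight variable so that the occurrences in its face are true, and assign the others arbitrarily. Consider a clause whose wires contain only tight nodes. Its face omits the first link $y_1$ of some wire. Therefore $y_1\in z_{y_2}$, which forces $y_3\notin z_{y_2}$, and hence $y_3\in z_{y_4}$. Continuing along the wire, the last link belongs to the face of the variable. So the clause is satisfied.

Each node lies on at most $d$ wires, which proves the bound. ∎

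**Theorem 2 (Excess rank measures unsatisfiability).** *There is a constant $C_d$ such that, over every field,*
$$K+\frac{\mathrm{unsat}(\varphi)}{C_d\,n^{\Delta+1}}\ \le\ \operatorname{rank}\mathcal X_\varphi\ \le\ K+\mathrm{unsat}(\varphi).$$
*Furthermore, $K$ is at most $2\ell+1+2^{d+1}$ times the number of occurrences.*

*Proof.* Combine Lemmas 2, 4 and 5. Each wire has $2\ell+1$ inner points and meets two clusters, each of at most $2^d$ points. ∎

## IV. Hard Instances with Bounded TT Ranks

### A. TT representation of a regular formula

**Definition 4 (Regular family).** Consider formulas $\varphi_\pi$ indexed by *programs* $\pi$, which are words over a fixed finite alphabet. The parameters $\Sigma,d$ are fixed, and $\ell=|\pi|$. The family is *regular* if, for each $(i,j,\pm)$, a fixed finite automaton reading $(\pi_t,p_t,q_t)_{t\in[\ell]}$ decides whether $(p,i,q,j,\pm)$ is an occurrence.

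**Lemma 6 (Bounded cores).** *For a regular family, $\mathcal X_{\varphi_\pi}$ has, in a suitable mode order, a TT representation with $O(\ell)$ cores. Their entries are 0 or 1, and the TT ranks are bounded by a constant depending only on the family. The cores and $K$ are computable from $\pi$ in polynomial time.*

*Proof.* List the modes $\alpha,\beta,\gamma$ first, and then the blocks $(\cdot,t,\cdot)$ for $t=1,\dots,\ell$. Place each column mode immediately after the corresponding row mode. By (1), the nonzero positions are of two kinds.

The first kind consists of the pairs $(y_t,y_t)$ on a wire, together with $(y_t,y_{t\pm1})$ for odd $t$. A nondeterministic automaton guesses the ports, the sign and, letter by letter, the names $p,q$. It checks that they form an occurrence. A wire point is then determined by the stage of the wire and a threshold position. The automaton guesses the threshold as it passes it, and compares the row and column bits with the expected ones. It checks the parity of $t$ by counting modulo two.

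The second kind consists of the pairs $(x[z],x\cup\{\gamma_z\})$. Here the automaton guesses and checks the occurrences at all ports in $z$. For a variable, it checks that their signs agree. For a clause, it guesses one further occurrence at a port outside $z$.

Both checks use bounded memory. The subset construction gives a fixed deterministic automaton that reads one index bit at a time, together with the current program letter. Fix the program letters, and use its transition matrices as the slices of the cores. Absorb the initial state into the first core and the indicator of the accepting states into the last. Since the run is unique, the product equals the required 0/1 entry over every field.

The same construction gives a deterministic automaton for $A$. Counting its accepting paths gives $K$. ∎

**Remark 1.** In the formulas below, clauses have finitely many *types*. For a given type and a given slot of the clause, the variable in that slot determines the clause. We use the slot as the clause port and the pair (type, slot) as the variable port. This meets Definition 3 with constant $d$.

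### B. A regular family with a gap

A *cube test* is a Boolean circuit $\Gamma$ that checks labelings $\lambda$ of the *cells* $c\in\{0,1\}^k$ by bit strings of a given length. At cell $c$, it reads $c$, $\lambda(c)$ and the labels of the $k$ neighbours, and accepts or rejects. Let $\mathrm{rej}(\Gamma)$ be the minimum, over all labelings, of the fraction of rejecting cells.

**Lemma 7 (Cube tests).** *For every $L\in\mathrm{NEXP}$ there is a polynomial-time map $v\mapsto\Gamma_v$ such that $\mathrm{rej}(\Gamma_v)=0$ if $v\in L$, and $\mathrm{rej}(\Gamma_v)\ge1/\mathrm{poly}(|v|)$ otherwise.*

The proof is given in the Appendix.

**Lemma 8 (Simulation of cube tests).** *There is one regular family with the following property. From any cube test $\Gamma$ one can compute, in polynomial time, a program $\pi$ such that $\varphi_\pi$ has $O(2^k\ell^2)$ occurrences, is satisfiable if $\mathrm{rej}(\Gamma)=0$, and obeys*
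$$\mathrm{unsat}(\varphi_\pi)\ge\frac{2^k\,\mathrm{rej}(\Gamma)}{k+1}.$$

*Proof.* A program marks two positions $k\le m\le\ell$ and lists $\ell-1$ instructions. The variable $\xi(c,t,j)$ represents register $j\in[m]$ of cell $c$ at time $t\in[\ell]$.

Instruction $t$ imposes $\xi(c,t,j)=\xi(c^*,t+1,j^*)$ for all $c,j$. Here $(c^*,j^*)=(c,j)$, with the following exceptions:

- **Rotate** shifts $j$ cyclically by one.
- **Swap** exchanges registers 1 and 2.
- **Send** flips bit $j$ of $c$ when $j\le k$.

Four further instructions leave the registers in place and add a condition at time $t$:

- **Address** requires $\xi(c,t,j)=c_j$ for $j\le k$.
- **Equal** requires registers 1 and 2 to agree.
- **Nand** requires register 3 to be the NAND of registers 1 and 2.
- **One** requires register 1 to equal 1.

Each individual condition is written as a bounded number of clauses. A name consists of a type, the bits of $c$ padded with zeros, one mark at position $t$ and one mark at position $j$.

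A finite automaton can read the instruction under the mark $t$, check that a mark moves as prescribed, and read or flip the bit under the mark $j$. Since $(c,j)\mapsto(c^*,j^*)$ is a bijection, Remark 1 applies. Thus the family is regular and has the stated number of occurrences.

Write $\Gamma$ with NAND gates. Allocate registers for the address, for copies $0,\dots,k$ of a label, and for the two inputs and the output of each gate. Rotations and swaps realize any permutation of the registers in polynomially many steps. We can therefore program the following:

1. Check the address, and check that all copies of the label agree.
2. For each bit position of the label, bring that bit of copy $j$ to register $j$, for all $j\in[k]$, and execute Send.
3. Check every gate input against its source, check every gate, and require output 1.

Append swaps if needed to ensure $\ell\ge m$. A labeling accepted everywhere gives a satisfying assignment, by initializing all registers with their correct values.

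Conversely, given an assignment, let $\lambda(c)$ be the initial content of copy 0 at $c$. Suppose that no clause whose name has address $c$, or a neighbour of $c$, is violated. Each bit is sent at most once, so after step 2 copy $j$ at $c$ holds the label of its $j$-th neighbour. By step 3, $\Gamma$ accepts at $c$. Each violated clause thus accounts for at most $k+1$ rejecting cells. ∎

### C. Hardness of rank estimation

*Proof of Theorem 1(a).* Let $L\in\mathrm{NEXP}$ and run Algorithm 1 on $v$. The family in Lemma 8 does not depend on $L$, so the TT ranks are bounded by an absolute constant.

If $v\in L$, Theorem 2 gives rank $K$. Otherwise $\mathrm{unsat}(\varphi_\pi)\ge2^k/\mathrm{poly}(|v|)$, while $K\le2^k\,\mathrm{poly}(|v|)$ and $n\le\mathrm{poly}(|v|)$. Theorem 2 then gives
$$\operatorname{rank}\mathcal X>(1+|v|^{-b})K \tag{4}$$
for $|v|\ge2$, with a constant $b$ depending only on $L$.

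Appending a factor $[1,0]^T$ raises the order by one, preserves the CP rank and keeps the train elementary. Append polynomially many factors, until $N^\delta\ge|v|^b$. ∎

*Proof of Theorem 1(b).* By the deterministic time hierarchy theorem, some $L\in\mathrm{EXP}$ cannot be decided in time $2^{O(|v|)}$. Apply (4) to this language, put $c_1=b$, and pad all sufficiently long instances to order $N=2^{|v|}$. An estimate within the factor $1+(\log_2N)^{-c_1}$ decides whether $v\in L$. It therefore cannot be computed in time $\mathrm{poly}(N)=2^{O(|v|)}$. ∎

**Remark 2.** The structured CPD of [3, Lemma 2] has a short description, although it may have exponentially many terms. No refinement can always be within a factor $1+N^{-\delta}$ of minimal while keeping a polynomial-size description whose validity and number of terms can be checked in polynomial time. By part (a), this would imply NEXP = NP, even if unlimited time were allowed for finding the description.

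## V. Extensions to Exact Rank and Repeated Cores

Both extensions use the standard Cook–Levin formula for a one-tape machine on a tableau of size $2^\ell\times2^\ell$. Its variables are triples (row, column, symbol). Its clauses enforce one symbol per cell, legal local windows, the first row and a halting condition.

Write rows and columns in binary. Finite automata can test equality, succession and membership of the boundary. With the ports of Remark 1, the formula is therefore regular whenever an automaton can read off its first row. Encodings of this kind are familiar from tiling problems [20].

*Proof of Theorem 1(c).* By the nondeterministic time hierarchy theorem [15], choose
$$L\in\mathrm{NTIME}(2^{2|v|})\setminus\mathrm{NTIME}(2^{|v|}).$$
Let $\pi$ consist of $v$, an end marker and blanks. In the first row, put the head in column 0, the letter $\pi_t$ in column $2^{t-1}$, and blanks elsewhere. An automaton can read off this row, because $2^{t-1}$ has a single binary 1, in position $t$.

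Use a machine that collects its input, simulates the machine for $L$, and on acceptance idles in column 0. It needs $2^{O(|v|)}$ steps, so $\ell=O(|v|)$ suffices. Require acceptance in the last row.

Lemma 6 and Theorem 2 give a train of order $N=O(|v|)$ whose rank is at most $K$ exactly when $v\in L$. Choose $D$ large enough for this family as well. For small enough $c_2$, a running time $O(2^{c_2N})$ contradicts the choice of $L$. ∎

**Remark 3.** Over a fixed finite field, one can guess a CPD with at most $2^N$ terms and check every entry. The decision problem is then NEXP-complete. Over $\mathbb R$ and $\mathbb C$ it lies in EXPSPACE, by expanding the tensor and applying the polynomial-space algorithm for real polynomial systems [21].

Questions about all members of a uniform tensor-network family can be undecidable, as is known for positivity of matrix product operators [22]. The CP rank has the same feature.

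**Theorem 3 (Repeated cores).** *Fix any field. Given 0/1 matrices $\mathbf G_0,\mathbf G_1$ of any size and 0/1 vectors $\mathbf a,\mathbf b$, let*
$$\mathcal X_N(i_1,\dots,i_N)=\mathbf a^T\mathbf G_{i_1}\cdots\mathbf G_{i_N}\mathbf b.$$
*It is undecidable whether, for every $N$, the CP rank of $\mathcal X_N$ equals the rank of its unfolding with odd modes as rows and even modes as columns.*

*Proof.* Given a deterministic machine, take for each $\ell\ge2$ the tableau formula that starts with a blank tape and forbids the halting state. All these formulas are satisfiable exactly when the machine never halts.

The program is blank, so the automaton of Lemma 6 has the same transition matrices at every mode. It keeps its position within a block in its state, and it can be constructed effectively from the machine. Let it reject all lengths that correspond to no $\ell\ge2$, so that $\mathcal X_N=0$ at those lengths.

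At the other lengths, the odd–even unfolding is $\mathbf M$. By Theorem 2, the stated equality holds for all $N$ exactly when the machine never halts. ∎

## VI. Examples

**Example 1. A single link.** For $x=00$, $g=10$ and $x'=11$, consider the order-4 tensor whose unfolding on these points is
$$\begin{bmatrix}1&0&0\\1&1&1\\0&0&1\end{bmatrix}=(\mathbf e_x+\mathbf e_g)\mathbf e_x^T+\mathbf e_g(\mathbf e_g+\mathbf e_{x'})^T+\mathbf e_{x'}\mathbf e_{x'}^T.$$
The middle row is not rank-1, because its support is not a subcube. It becomes rank-1 once $x$ takes the link. Exchanging $x$ and $x'$ gives a second minimal CPD. A wire transmits this choice.

**Example 2. A contradiction.** Let $\varphi=(q\vee q)\wedge(\neg q\vee\neg q)$, with $\ell=1$ and $d=4$. There are 12 inner points, two clause clusters of 3 points each, and one variable cluster of 7 points. Thus $K=25$. Since $\mathrm{unsat}(\varphi)=1$, Theorem 2 shows that the CP rank is exactly 26 over every field.

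## VII. Conclusions and Extensions

We have shown that bounded TT ranks do not make the CP rank computable, or accurately estimable, in polynomial time. The lower bounds are unconditional and hold over every field. They also apply to formats that contain tensor trains, such as tensor chains. An efficient conversion to a nearly minimal CPD must therefore rely on additional structure, such as the equality of CP and TT ranks assumed in [3].

The constant $D$ has not been optimized. The hard instances have CP rank superpolynomial in $N$, and the excluded approximation factors tend to one. The proof does not cover constant factors or border rank. It also remains open whether the real problem is complete for the succinct existential theory of the reals [23].

## Appendix: Construction of the Cube Test

We use two published results.

- **Babai–Fortnow–Lund [17].** Every $L\in\mathrm{NEXP}$ has a probabilistic polynomial-time verifier with access to a Boolean oracle. If $v\in L$, some oracle makes it accept with probability 1. Otherwise, every oracle makes it accept with probability at most $1/2$.
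- **Beneš [24].** Every permutation of $\{0,1\}^\nu$ can be performed in $2\nu-1$ rounds, where round $t$ exchanges some pairs that differ only in bit $\min(t,2\nu-t)$.

*Proof of Lemma 7.* Pad the verifier so that it uses a fixed number of coins and exactly $m$ queries, with $m$ a power of two. A *position* $p=(r,i)\in\{0,1\}^\nu$ consists of a coin string and a query number. We also regard $p$ as an integer.

A *record* is a pair (query, answer). Order the queries totally. Write $S\preceq S'$ if the two records are equal, or if the query of $S$ is strictly smaller than that of $S'$. This relation is transitive, and pairwise comparable records agree with a single oracle.

The cells are the pairs $(p,y)\in\{0,1\}^{2\nu}$.

*Transport.* To transport a value $F$ among the cells with the same $y$, each cell stores values $F_0,\dots,F_{2\nu-1}$ and one switch bit per round. It checks $F_0=F$. In round $t$, it checks that its switch equals that of its Beneš partner. It also checks that $F_t$ equals the partner's $F_{t-1}$ if the switch is on, and its own $F_{t-1}$ otherwise. The value *delivered* is $F_{2\nu-1}$.

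Any permutation can be realized in this way, separately for each $y$. Conversely, any labeling defines paths, by exchanging two partners exactly when both switches are on. A path that meets no rejecting cell delivers its initial value. Every round is a bijection. So if a fraction $\varepsilon$ of the cells reject, at most a fraction $2\nu\varepsilon$ of the paths meet a rejecting cell.

*The test.* The label of $(p,y)$, with $p=(r,i)$, contains a list $\tau$ of $m$ answers, a record $S(p,y)$ and transport data. Let $E(p,y)$ be the $i$-th record of the run with coins $r$ and answers $\tau$. The cell checks the following:

1. This run accepts. The list $\tau$ is unchanged when a bit of $i$ is flipped, and $S$ is unchanged when a bit of $y$ is flipped.
2. A transport of the records $E$ delivers $S(p,y)$.
3. For each $h=0,\dots,\nu$, a transport of the pairs $(p,S(p,y))$ delivers a pair $(p',S')$ with $p'\equiv p+(y\bmod2^h)\pmod{2^\nu}$. If $p'\ge p$, then $S(p,y)\preceq S'$.

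A circuit for these checks can be built in polynomial time. If $v\in L$, take the answers from an accepting oracle, and let $S(\cdot,y)$ be the sorted list of all $2^\nu$ records. With the appropriate transports, every cell accepts.

*Soundness.* Let $v\notin L$, and suppose that a fraction $\varepsilon$ of the cells reject. Choose $p,y,y'$ independently and uniformly. Changing $y$ to $y'$ one coordinate at a time, check 1 gives
$$\Pr[S(p,y)\ne S(p,y')]\le\nu\varepsilon.$$
The same bound holds with $p'$ in place of $p$, since $(p',y,y')$ is also uniform. Combining these with check 3 and the transport bound, for each $h$,
$$\Pr[\,p'\ge p\ \text{ and }\ S(p,y')\not\preceq S(p',y')\,]\le4\nu\varepsilon. \tag{5}$$

For fixed $y'$, say that positions $p<p^*$ *conflict* if $S(p,y')\not\preceq S(p^*,y')$. Call a position *unreliable* if, for some $h$, it conflicts with at least $2^h/4$ positions at distance less than $2^h$.

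By (5), the expected number of conflicts at distance less than $2^h$ is at most $4\nu\varepsilon\,2^{\nu+h}$. Each conflict has two ends. Hence the expected fraction of unreliable positions is at most $32\nu(\nu+1)\varepsilon$.

Let $p<p^*$ be reliable, and choose $h$ with $2^{h-1}<p^*-p+1\le2^h$. Fewer than $2^{h-1}$ positions of the interval $[p,p^*]$ conflict with one of its endpoints, so some position conflicts with neither. Transitivity gives $S(p,y')\preceq S(p^*,y')$. The records at reliable positions therefore agree with one oracle.

Call $p$ *good* if the path of check 2 that starts at $(p,y')$ meets no rejecting cell and ends at a reliable position. For some $y'$, the fraction of positions that are not good is at most
$$2\nu\varepsilon+32\nu(\nu+1)\varepsilon\le66\nu^2\varepsilon.$$
Fix this $y'$ and its oracle. If $(r,i)$ is good for every $i$, the corresponding cells share one accepting list $\tau$, and all its records agree with the oracle. The verifier then accepts with coins $r$.

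Thus $1-66m\nu^2\varepsilon\le1/2$, and $\varepsilon\ge1/(132m\nu^2)$. ∎
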